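# A Cubic Law for the Basin of Attraction of Reweighted Amplitude Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted amplitude flow (RAF) solves the equations $\psi_i=|\langle a_i,x\rangle|$, $1\le i\le m$, by gradient steps that weight each equation by a confidence score. It was designed for $m$ near $2n-1$, but its convergence theory requires $m/n$ to exceed an unspecified constant. We ask how large its basin of attraction is when equations are scarce. For real Gaussian data and a general class of weights $w$, we find an explicit critical ratio $\delta_w$ and prove that, just above it, the basin radius is of order $(m/n-\delta_w)^3$. Inside this radius the iteration converges linearly. Within any small relative distance $\rho$ exceeding a constant multiple of it, spurious local minima realize $\exp(\Theta(\rho^{2/3}n))$ sign patterns. For RAF with parameter $\beta$, the critical ratio is $1+(1+\sqrt{2\beta/(1+\beta)})^{-2}$, about $1.181$ at the recommended $\beta=10$. Complex data behave differently. For every fixed ratio $m/n>2$, RAF converges from almost every start in a neighborhood of dimension-free radius, and the constant $2$ is optimal.

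## I. Introduction

Consider recovering a fixed nonzero $x\in\mathbb R^n$ from
$$\psi_i=|\langle a_i,x\rangle|,\qquad 1\le i\le m, \tag{1}$$
where the $a_i\sim\mathcal N(0,I)$ are independent and form the rows of $A$. A generic system determines every signal up to sign once $m\ge 2n-1$ [1].

Wang, Giannakis, Saad and Chen [2] proposed RAF for this regime and reported exact recovery at $m=2n-1$ in simulations. Their weights are meant to damp the equations whose signs have been guessed wrongly. Their local analysis gives a basin of radius $\|x\|/10$ when $m/n$ is large enough. The same guarantee is known without weights [5], so it does not show what the weights achieve. This suggests a question.

*For given weights and a given ratio $m/n$, how far from $x$ is the nearest point at which the iteration gets stuck?*

As for notation, $\operatorname{dist}(z,x)$ is the distance from $z$ to $\{\pm x\}$, or to the circle of unimodular multiples of $x$ in the complex case. The vector $u_S$ is $u$ with its entries outside $S$ set to zero, and $|u|$ is the entrywise modulus. The matrix $A_S$ consists of the rows indexed by $S$, and $M_{SS}$ is a principal submatrix. Positive constants $c,C$ may change from line to line and never depend on the dimension.

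### A. Prior contributions

Local convergence is known for Wirtinger flow [3], its truncated version [4], reshaped Wirtinger flow (RWF) [5], truncated amplitude flow (TAF) [6], and alternating projections [7]. Several modified or overparametrized amplitude losses have no spurious local minima at all [8], [9]. These results take $m/n$ sufficiently large.

Two works on scarce data are closest to ours. Liu, Wang and Wu [10] showed that the intensity loss is not one-point convex near $x$ when $m=o(n\log n)$. Maillard, Bonnaire and Biroli [11] derived variational upper bounds on the number of local minima of a normalized intensity loss and evaluated them numerically.

Sharp sample ratios are known for approximate message passing [12], [13]. Precise error recursions are known for methods that draw fresh data at each step [14]. Both kinds of analysis follow particular trajectories, and so do not describe a whole ball around $x$.

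We know of no earlier result that determines the order of the basin radius near a critical ratio, or that proves matching bounds on the number of sign patterns of nearby spurious minima.

### B. This work

The answer rests on three observations.

**S1)** The reweighted direction is the gradient of a fixed loss. One wrong sign can sustain itself in this loss when $m/n$ is below an explicit number $\delta_w$.

**S2)** At relative distance $\rho$ from $x$, only about $\rho^{2/3}m$ signs can be wrong. Their interaction has relative strength at most of order $\rho^{1/3}$. The iteration therefore contracts when $\rho^{1/3}\ll m/n-\delta_w$.

**S3)** When $\rho^{1/3}\gg m/n-\delta_w$, well-chosen wrong signs hold one another in place.

The main difficulty is S3), because a local minimum requires all of these signs to be stable at once. We minimize an auxiliary loss that pays a reward for wrong signs. The reward is large enough to move the minimizer away from $x$. It is also small enough that the auxiliary and true losses differ only by a constant near that minimizer.

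Several ingredients are borrowed. The net argument in S2) is the usual one for restricted isometries [15]. That minimizers of nonconvex objectives avoid certain intervals is familiar from Nikolova's work on edge recovery [16]. Our choice of cooperating signs is a two-block form of the greedy construction for spin glasses [17]. The complex case uses curvature in the phase direction, which also underlies the complex results of [9].

Section II defines the algorithms and the critical ratio. Section III states the results, Section IV proves them, and Section V concludes. The supporting lemmas are proved in the Appendix.

## II. Algorithm: Amplitude Flow with General Weights

### A. Reweighted gradient flow

With $\operatorname{sgn}0=0$, we study the iteration
$$z^{\ell+1}=z^\ell-\frac{\mu}{m}\sum_{i=1}^m w\!\left(\frac{|a_i^\top z^\ell|}{\psi_i}\right)\big(a_i^\top z^\ell-\psi_i\operatorname{sgn}(a_i^\top z^\ell)\big)a_i. \tag{2}$$
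Call $w:[0,\infty)\to[0,\infty)$ *admissible* if it is bounded, nondecreasing and right-continuous, if $w(1)=1$, and if for some $K_0\ge1$
$$w(s)\ge1-K_0(1-s)\quad(s\le1),\qquad w(s')-w(s)\le K_0\frac{s'-s}{s}\quad(1\le s\le s').$$
Write $\bar w=\sup w$, and define
$$g(t)=w(|t|)(t-\operatorname{sgn}t),\qquad f(t)=\int_1^{|t|}w(s)(s-1)\,ds,$$
$$L_w(z)=\frac1m\sum_{i=1}^m\psi_i^2\,f\!\left(\frac{a_i^\top z}{\psi_i}\right).$$
Then $L_w\ge0$ and $L_w(x)=0$. Since $f'=g$ almost everywhere, (2) is generalized gradient descent on $L_w$. We call a local minimizer *spurious* if its loss is positive.

Every local minimizer of $L_w$ is a fixed point of (2), for every step size. Indeed, $g(t)$ lies between the one-sided derivatives of $f$ at $t$. Lemma 1(b) below then gives $f(t')\le f(t)+g(t)(t'-t)+C(t'-t)^2$, so a nonzero update is a descent direction.

### B. The critical ratio

Define
$$\kappa=\max_{0\le s\le1}w(s)\frac{1-s}{1+s},\qquad \delta_w=1+\kappa. \tag{3}$$
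By upper semicontinuity the maximum is attained at some $s_*\in[0,1)$. Admissibility gives $0<\kappa\le1$.

### C. Algorithmic parameters

The three standard rules are admissible.

| Method | $w(s)$ | $\delta_w$ |
|---|---|---|
| RWF [5] | $1$ | $2$ |
| TAF [6], $0<\alpha<1$ | $\mathbb 1\{s\ge\alpha\}$ | $2/(1+\alpha)$ |
| RAF [2], $\beta>0$ | $(1+\beta)s/(s+\beta)$ | $1+\big(1+\sqrt{2\beta/(1+\beta)}\big)^{-2}$ |

To check the last entry, put $b=\beta/(1+\beta)$ and $y=(1-s)/s$. The reciprocal of the expression maximized in (3) is $(1+by)(1+2/y)$, whose minimum is $(1+\sqrt{2b})^2$. As $\beta$ grows, the critical ratio falls from $2$ to $4-2\sqrt2\approx1.172$.

Our RAF weights are $1+\beta$ times those of [2]. The parameters recommended there thus become $\beta=10$, $\bar w=11$ and $\mu=2/11$.

## III. Main Results

Put
$$\eta=\frac mn-\delta_w,\qquad \mu_0=\frac32\left[\Big(1+\sqrt{n/m}\Big)^2+(\bar w-1)\frac nm\right]^{-1}.$$
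The *sign pattern* of $z$ is the set $\mathcal W(z)=\{i:(a_i^\top z)(a_i^\top x)<0\}$.

**Theorem 1 (Cubic law).** *Fix an admissible $w$ and a compact interval $J\subset(1,\infty)$. There are constants $c,C>0$, depending only on $w$ and $J$, with the following property. Let $m/n\in J$ and*
$$C(\log m/m)^{3/2}\le\rho\le c.$$
*Then the following hold with probability at least $1-C\exp(-c\rho^{2/3}m)$.*

*(i) If $\eta\ge C\rho^{1/3}$, then for every $0<\mu\le\mu_0$ and every $z^0$ with $\operatorname{dist}(z^0,x)\le\rho\|x\|$,*
$$\operatorname{dist}(z^\ell,x)\le(1-c\mu\eta)^\ell\operatorname{dist}(z^0,x),\qquad \ell=0,1,\dots$$

*(ii) If $\eta\le c\rho^{1/3}$, then the ball $\|z-x\|\le\rho\|x\|$ contains spurious local minimizers of $L_w$. The number of their distinct sign patterns lies between $\exp(c\rho^{2/3}m)$ and $\exp(C\rho^{2/3}m)$.*

Fix $0<\mu\le\mu_0$. Let $R$ be the supremum of the $\rho$ for which (2) converges to $x$ from every point within $\rho\|x\|$ of $x$. Three consequences follow, after adjusting constants.

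**R1)** If $C\sqrt{\log n/n}\le\eta\le c$, then with probability at least $1-Ce^{-c\eta^2n}$,
$$c\,(m/n-\delta_w)^3\le R\le C\,(m/n-\delta_w)^3.$$
The same bounds hold for the relative distance to the nearest spurious local minimizer. The weights move the critical ratio, but the exponent is always $3$.

**R2)** If $\eta\le C\sqrt{\log n/n}$, which includes all negative $\eta$, then $R=O((\log n/n)^{3/2})$ with probability tending to one.

**R3)** At $m=2n-1$, the recommended RAF parameters give $\eta\to0.818\ldots$ and $\mu_0\to0.189\ldots>2/11$. So the published iteration has a basin of dimension-free radius, whereas the unweighted one falls under R2).

Part (i) is uniform over the ball, so the initial point may be computed from the same data.

For complex data, take $a_i\sim\mathcal{CN}(0,I)$, replace $a_i^\top$ by $a_i^*$, and put $\operatorname{sgn}u=u/|u|$. Then (2) is gradient descent on $L_w$, regarded as a function on $\mathbb R^{2n}$. A wrong sign can now be undone by rotating it, and the traps disappear.

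**Theorem 2 (Complex data).** *Use the RAF weights with any $\beta>0$, and let $m/n\to\delta>2$. There are $\rho_1,\rho_2,\mu_1>0$, depending only on $\beta$ and $\delta$, such that the following hold with probability tending to one.*

*(i) At every stationary point with $0<\operatorname{dist}(z,x)\le\rho_1\|x\|$, the Hessian of $L_w$ has a negative eigenvalue.*

*(ii) For each $0<\mu\le\mu_1$, we have $\operatorname{dist}(z^\ell,x)\to0$ for Lebesgue-almost every $z^0$ with $\operatorname{dist}(z^0,x)\le\rho_2\|x\|$.*

The constant $2$ cannot be lowered. If $m\le2n-2$, the differential of $z\mapsto|Az|^2$ at $x$ almost surely has rank $m$. The solutions of (1) near $x$ then form a manifold of dimension $2n-m\ge2$, which is larger than the circle through $x$.

## IV. Proofs

By scaling and rotation, take $x=e_1$. Multiplying rows of $A$ by signs does not change (2). We may therefore write $A=[\psi\;\;A']$, where $A'$ is standard Gaussian and independent of $\psi$.

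Let $Q$ be the orthogonal projector onto the range of $A'$, and put $p=(n-1)/m$. Thus $Q$ is a uniformly random projector of rank $n-1$, independent of $\psi$. For $z=x+h$ we write
$$v=Ah,\qquad t_i=\frac{a_i^\top z}{\psi_i}=1+\frac{v_i}{\psi_i}.$$

In Subsections A–C, constants depend only on $w$ and $J$. The parameter $\theta$ satisfies $C\log m/m\le\theta\le c$, with $C$ large and $c$ small enough. An event is *likely* if its probability is at least $1-Ce^{-c\theta m}$.

### A. Basic estimates

Put $D(t)=g(t)/(t-1)$, with $D(1)=1$.

**Lemma 1.** *There is $K\ge1$ such that, with $\chi(t)=\min\{1,K|t-1|\}$:*

*(a) $1-\delta_w\chi(t)\le D(t)\le1+(\bar w-1)\chi(t)$;*

*(b) $f''\le1+C\chi$ in the sense of distributions;*

*(c) $\frac12(1-\chi(t))(t-1)^2\le f(t)\le\frac12(1+C\chi(t))(t-1)^2$.*

The next lemma measures an index set by $\|\psi_S\|$. Measuring it by cardinality would lose a logarithmic factor in Theorem 1. Let
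$$\mathcal F(\vartheta)=\{S:\|\psi_S\|^2\le\vartheta^3m\}.$$

**Lemma 2.** *The following event is likely. For all $h$,*
$$c\sqrt m\,\|h\|\le\|Ah\|\le(\sqrt m+\sqrt n+\sqrt{\theta m})\|h\|. \tag{4}$$
*For every $\vartheta\ge\theta$, the family $\mathcal F(\vartheta)$ has at most $e^{C\vartheta m}$ members. Each member $S$ satisfies $\|(Q-pI)_{SS}\|\le C\sqrt\vartheta$ and*
$$\|A_Sh\|^2\le(p+C\sqrt\vartheta)\min\{\|Ah\|^2,\;m\|h\|^2\}\quad\text{for all }h.$$

We work on this event from now on, and use it in the following form.

**Lemma 3.** *Let $\vartheta\ge\theta$, let $u\in\mathbb R^m$ satisfy $\|u\|^2\le\vartheta^3m$, and put $\chi_i=\min\{1,|u_i|/\psi_i\}$. Then for all $h$,*
$$\sum_i\chi_i(Ah)_i^2\le(p+C\sqrt\vartheta)\min\{\|Ah\|^2,\;m\|h\|^2\}. \tag{5}$$
*Moreover, for every $r$ supported on $\{i:\chi_i=1\}$,*
$$\sum_i\chi_i\big((Q-pI)r\big)_i^2\le C\vartheta\|r\|^2. \tag{6}$$

### B. Local error contraction

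**Proposition 1.** *If $\eta\ge C\sqrt\theta$ and $\mu\le\mu_0$, then one step of (2) multiplies $\|h\|$ by at most $1-c\mu\eta$ whenever $\|h\|\le\theta^{3/2}$.*

*Proof.* The step sends $h$ to $(I-\mu M)h$, where
$$M=\frac1m\sum_iD(t_i)a_ia_i^\top.$$
Apply Lemma 3 with $u=Kv$ and $\vartheta=C\theta$, so that $\chi_i=\chi(t_i)$. By Lemma 1(a), (4) and (5),
$$M\succeq(1-\delta_wp-C\sqrt\theta)\frac{A^\top A}{m}\succeq c\eta I.$$
Here we used $1-\delta_wp\ge\eta n/m$ and the hypothesis on $\eta$. The same estimates give
$$\|M\|\le\Big(1+\sqrt{n/m}\Big)^2+(\bar w-1)\frac nm+C\sqrt\theta.$$
Hence $\mu\|M\|\le7/4$. As $M$ is symmetric, $\|I-\mu M\|\le\max\{1-c\mu\eta,3/4\}$. Since $\mu\eta$ is bounded, decreasing $c$ finishes the proof. ∎

Taking $\theta=\rho^{2/3}$ and using the symmetry $z\mapsto-z$ proves Theorem 1(i).

### C. Construction of spurious minima

**Proposition 2.** *If $\eta\le c\sqrt\theta$, it is likely that the ball $\|h\|\le C_1\theta^{3/2}$ contains spurious local minimizers with at least $e^{c\theta m}$ distinct sign patterns. Here $C_1$ is a constant.*

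This gives the lower bound in Theorem 1(ii), on taking $\theta=(\rho/C_1)^{2/3}$. For the upper bound, note that $|v_i|>\psi_i$ on $\mathcal W(z)$. So $\|\psi_{\mathcal W(z)}\|\le C\rho\sqrt m$ throughout the ball, and Lemma 2 bounds the number of such sets.

We prove Proposition 2 in five steps.

#### 1) Growth of the loss and cooperating signs

Write $E(v)=\sum_i\psi_i^2f(t_i)=mL_w(x+h)$. Use Lemma 1(c) and (5), with $u=Kv$ and $\vartheta$ a small constant. Since $p$ is bounded away from $1$, there are constants $c_0,\rho_0>0$ such that
$$E(v)\ge c_0\|v\|^2\qquad\text{whenever }\|h\|\le\rho_0. \tag{7}$$

Set
$$G(t)=f(t)+\frac\kappa2(t-1)^2,\qquad \lambda=G(-s_*),\qquad \nu=\frac{c_0}{4\lambda},\qquad \pi_0=4^{-1/\nu}.$$
Let $\mathcal B=\{i:\theta\le\psi_i\le2\theta\}$. Form a random subset $U$ by keeping each element of $\mathcal B$ independently with probability $\pi_0$.

**Lemma 4.** *For some constant $c_1>0$, the following event concerning $A$ is likely. We have $|\mathcal B|\le\theta m$, and with probability at least $1/2$ over $U$ there is $T\subseteq U$ with*
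$$|T|\ge c_1\theta m,\qquad \psi_T^\top Q\psi_T\ge(p+c_1\sqrt\theta)\|\psi_T\|^2. \tag{8}$$

Call such a $U$ *favorable*, and put
$$\sigma=c_1p\sqrt\theta/16.$$
Since $1/p=m/n+O(1/m)$, the hypothesis $\eta\le c\sqrt\theta$ gives the first inequality in
$$\frac1p\le\delta_w+\frac\sigma8,\qquad \max_i\frac1{Q_{ii}}\le\delta_w+\frac\sigma4. \tag{9}$$
By (18) in the Appendix, the second then fails with probability at most $Cme^{-c\theta m}$. It is therefore likely, because $\theta m\ge C\log m$. Fix $A$ satisfying all of these events.

#### 2) The auxiliary loss

Almost everywhere, $G'(t)=(t-1)(D(t)+\kappa)$, and $D\ge-\kappa$. So $G$ is nonincreasing on $(-\infty,1]$. For $s>0$ we have $D(-s)=-w(s)(1-s)/(1+s)$. By (3) and right-continuity, the left derivative of $G$ at $-s_*$ is therefore zero.

Since $G(0)\ge\kappa/2>\sigma$ and $G(1)=0$, we can choose $t_\sigma\in(0,1)$ with $G(t_\sigma)=\sigma$. Define
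$$\tilde G(t)=\begin{cases}G(t)-\lambda+\sigma,&t\le-s_*,\\ \sigma,&-s_*\le t\le t_\sigma,\\ G(t),&t\ge t_\sigma,\end{cases}\qquad \tilde f(t)=\tilde G(t)-\frac\kappa2(t-1)^2.$$
The function $\tilde G$ is continuous. It has no kink at $-s_*$, and its slope can only jump downward at $t_\sigma$. Consequently
$$f-\lambda\le\tilde f\le f,\qquad \tilde f''\le1+C\chi,\qquad 0\le\tilde G(t)\le\sigma+C(t+s_*)^2. \tag{10}$$
The last bound uses $\tilde G'(-s_*)=0$ and $\tilde G''\le C$.

For $U\subseteq\mathcal B$, let $E_U$ be $E$ with $f$ replaced by $\tilde f$ in the terms $i\in U$. Let $h_U$ minimize $E_U(Ah)$ over $\|h\|\le\rho_0$. For the rest of this subsection, $v=Ah_U$ and $t_i=1+v_i/\psi_i$.

Since $E_U(v)\le E_U(0)=0$, (7) and (10) give
$$c_0\|v\|^2\le E(v)\le\lambda\|\psi_U\|^2\le4\lambda\theta^3m. \tag{11}$$
By (4), $\|h_U\|\le C_1\theta^{3/2}\le\rho_0/2$.

#### 3) The minimizer avoids the altered interval

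We claim that $t_i\notin[-s_*,t_\sigma]$ for every $i\in U$. Suppose that some $i\in U$ violates this. Then $|v_i|\le2\psi_i\le4\theta$.

Put $q=Qe_i/Q_{ii}$. This vector lies in the range of $A$, and
$$q_i=1,\qquad \|q\|^2=1/Q_{ii}\le3.$$
By (4), the points $v+\alpha q$ with $|\alpha|\le4\theta$ are feasible in the minimization. Let $H(\alpha)$ be the sum of the terms $j\ne i$ in $E_U(v+\alpha q)$.

Apply Lemma 3 with $u=K(|v|+4\theta|q|)$. By (11) we may take $\vartheta=C\theta$, and clearly $\chi_i=1$. Lemma 1(b), (10), and (6) with $r=e_i$ show that on this range of $\alpha$,
$$H''\le\sum_{j\ne i}(1+C\chi_j)q_j^2\le\frac1{Q_{ii}}-1+C\theta\le\kappa+\frac\sigma3.$$
The last step uses (9) and the fact that $\sigma$ is of order $\sqrt\theta$.

Thus $H(\alpha)-\frac12(\kappa+\sigma/3)\alpha^2$ is concave, and lies below a supporting line at $0$. The $i$th term of $E_U(v+\alpha q)$ is
$$\psi_i^2\tilde G(t_i+\alpha/\psi_i)-\frac\kappa2(v_i+\alpha)^2.$$
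Adding the two parts, we find a real number $b$ such that, for $|\alpha|\le4\theta$,
$$0\le E_U(v+\alpha q)-E_U(v)\le\psi_i^2\big[\tilde G(t_i+\alpha/\psi_i)-\sigma\big]+b\alpha+\frac\sigma6\alpha^2. \tag{12}$$

For small $\alpha$, the first term on the right is at most $C\alpha^2$. If $t_i=-s_*$, this follows from (10). Otherwise $\tilde G\le\sigma$ near $t_i$. Letting $\alpha\to0$ from both sides forces $b=0$.

Now take $\alpha=-v_i$. Since $\tilde G(1)=0$, (12) gives
$$0\le-\sigma\psi_i^2+\tfrac23\sigma\psi_i^2,$$
a contradiction. This proves the claim.

Outside $[-s_*,t_\sigma]$, the difference $f-\tilde f$ is locally constant. Hence $E-E_U$ is constant near $v$, and **$x+h_U$ is a local minimizer of $L_w$**. Only indices $i\in U$ with $t_i<-s_*$ contribute to this constant. With $W=\mathcal W(x+h_U)\cap\mathcal B$, (11) therefore improves to
$$c_0\|v\|^2\le E(v)\le4\lambda\theta^2|W\cap U|. \tag{13}$$

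#### 4) For favorable $U$, the minimizer is far from $x$

Put $\Delta=\delta_wp-1+c_1\sqrt\theta$. By (9), $\Delta\ge c_1\sqrt\theta/2$, and so $\sigma\le p\Delta/8$.

Take $T$ as in (8), and define
$$r=-\frac{1+s_*}{p}\psi_T,\qquad \hat v=Qr,\qquad d=(Q-pI)r.$$
Then $\|\hat v\|\le\|r\|\le C\theta^{3/2}\sqrt m$, so $\hat v$ is feasible. On $T$ we have $1+\hat v_i/\psi_i=-s_*+d_i/\psi_i$. Off $T$ we have $\hat v_i=d_i$.

Use the last bound of (10) on $T$. Use $\tilde f\le f$ and Lemma 1(c) off $T$. With $\chi_i$ defined from $u=K|\hat v|+\psi_T$, these bounds and (6) give
$$\begin{aligned}E_U(\hat v)&\le\sigma\|\psi_T\|^2-\frac\kappa2\|\hat v_T\|^2+\frac12\|\hat v_{T^c}\|^2+C\sum_i\chi_id_i^2\\&\le\frac12\|\hat v\|^2-\frac{\delta_w}2\|\hat v_T\|^2+(\sigma+C\theta)\|r\|^2.\end{aligned}$$

Let $\hat p=r^\top Qr/\|r\|^2$. Then $\|\hat v\|^2=\hat p\|r\|^2$, and Cauchy–Schwarz gives $\|\hat v_T\|\ge\hat p\|r\|$. By (8), $\hat p\ge p$ and $\delta_w\hat p-1\ge\Delta$. Hence, for small $\theta$,
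$$E_U(v)\le E_U(\hat v)\le\Big(-\frac{p\Delta}2+\sigma+C\theta\Big)\|r\|^2\le-c\Delta\theta^3m. \tag{14}$$

For a lower bound, define $\chi_i$ from $u=K|v|+\psi_U$. Each term of $E_U(v)$ is at least $\frac12(1-\delta_w\chi_i)v_i^2$. On $U$ this is the inequality $\tilde G\ge0$, and off $U$ it follows from Lemma 1(c). By (5),
$$E_U(v)\ge\frac12(1-\delta_wp-C\sqrt\theta)\|v\|^2\ge-C\Delta\|v\|^2.$$
Comparing with (14) yields
$$\|v\|^2\ge c\theta^3m. \tag{15}$$
By (7), the local minimizer $x+h_U$ is spurious.

#### 5) Counting

Since $|v_i|>\psi_i\ge\theta$ on $W$, we have $\|v\|^2\ge\theta^2|W|$. By (13) and (15), every favorable $U$ thus produces a set $W\subseteq\mathcal B$ with
$$|W|\ge c\theta m,\qquad |W\cap U|\ge\nu|W|.$$
For any fixed $W$ of this size,
$$\mathbb P_U\big(|W\cap U|\ge\nu|W|\big)\le2^{|W|}\pi_0^{\nu|W|}=2^{-|W|}\le2^{-c\theta m}.$$
Favorable sets have total probability at least $1/2$. So at least $2^{c\theta m-1}$ different sets $W$ occur, and they come from different sign patterns. This proves Proposition 2 and Theorem 1. ∎

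### D. Complex data

Constants now depend only on $\beta$ and $\delta$. Again take $x=e_1$, and multiply the rows by unimodular scalars so that $A=[\psi\;\;A']$. After a global rotation, any point can be written $z=x+h$ with $\|h\|=\operatorname{dist}(z,x)$ and
$$h\in\mathcal H=\{h\in\mathbb C^n:h_1\in\mathbb R\}\cong\mathbb R^{2n-1}.$$
Put $k=\delta/2-1>0$.

**Lemma 5.** *For every $\gamma>0$ there is $\theta>0$ such that, with probability tending to one, $\|A\|\le C\sqrt m$ and every $S$ with $|S|\le\theta m$ satisfies*
$$\|\operatorname{Re}(Ah)_{S^c}\|^2\ge cm\|h\|^2\qquad(h\in\mathcal H), \tag{16}$$
$$(k-\gamma)\|b\|^2\le\min_{h\in\mathcal H:\,A_Sh=b}\|\operatorname{Re}(Ah)_{S^c}\|^2\le(k+\gamma)\|b\|^2\qquad(b\in\mathbb C^S). \tag{17}$$
*The constants $c,C$ do not depend on $\gamma$.*

*Proof of Theorem 2.* The function $F(t)=f(|t|)$ on $\mathbb C\cong\mathbb R^2$ has gradient $\phi(|t|)t$, where
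$$\phi(s)=(1+\beta)\frac{s-1}{s+\beta}.$$
It is $C^2$ with bounded Hessian. The Hessian at $t$ has the eigenvalue $\phi(|t|)$, in a direction perpendicular to $t$. At $t=1$ it is the quadratic form $q\mapsto(\operatorname{Re}q)^2$.

Fix a small $\gamma>0$. Choose $\epsilon>0$ so that $\|\nabla^2F(t)-\nabla^2F(1)\|\le\gamma$ for $|t-1|\le\epsilon$. Given $h\in\mathcal H$ with $0<\|h\|\le\rho_1$, let $S=\{i:|t_i-1|>\epsilon\}$. For any $\tau>0$,
$$|S|\le|\{i:\psi_i\le\tau\}|+\|v\|^2/(\epsilon\tau)^2.$$
Choose $\tau$ and then $\rho_1$ small. With probability tending to one, $|S|\le\theta m$ for all such $h$.

*(i)* Suppose that $\nabla^2L_w(z)\succeq0$. For $i\in S$, let $\omega$ be a unit eigenvector of $\nabla^2F(t_i)$ with eigenvalue $\phi(|t_i|)$. Let $h'$ attain the minimum in (17) for $b=\omega e_i$. By (16), $\|Ah'\|\le C$. Testing the Hessian on $h'$ gives
$$0\le\phi(|t_i|)+k+C\gamma.$$
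Thus $\phi(|t_i|)\ge-3k/2$ for all $i\in S$, if $\gamma$ is small.

Since $\phi(|t|)$ has the sign of $|t|-1$,
$$\langle\nabla F(t),t-1\rangle=\tfrac12\phi(|t|)\big(|t-1|^2+|t|^2-1\big)\ge\tfrac12\phi(|t|)|t-1|^2.$$
Use this on $S$, and integrate the Hessian from $1$ to $t_i$ off $S$. With (16) and (17), we obtain
$$\begin{aligned}m\langle\nabla L_w(z),h\rangle&\ge\|\operatorname{Re}v_{S^c}\|^2-\gamma\|v\|^2-\frac{3k}4\|v_S\|^2\\&\ge\Big(1-C\gamma-\frac{3k}{4(k-\gamma)}\Big)\|\operatorname{Re}v_{S^c}\|^2>0.\end{aligned}$$
So $z$ is not stationary, which proves (i).

*(ii)* Taylor's formula off $S$, together with $F\ge0$ and (16), gives
$$L_w(z)\ge c\operatorname{dist}^2(z,x)\qquad\text{when }\operatorname{dist}(z,x)\le\rho_1.$$
Also $\|\nabla^2L_w\|\le\Lambda$ everywhere, for a constant $\Lambda$. Take $\mu_1=1/(2\Lambda)$. Then the loss never increases, and one step at most doubles the distance.

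If $\operatorname{dist}(z^\ell,x)\le\rho_1/2$, it follows that
$$c\operatorname{dist}^2(z^{\ell+1},x)\le L_w(z^0)\le\Lambda\rho_2^2/2.$$
For small $\rho_2$, induction keeps all iterates within distance $\rho_1/2$.

We finish with two known facts about gradient descent with step $\mu<1/\Lambda$ on a $C^2$ function whose Hessian is bounded by $\Lambda$.

- If the function is definable in an o-minimal structure, every bounded trajectory converges to a stationary point [19].
- The starting points whose trajectories converge to a stationary point with a negative Hessian eigenvalue form a Lebesgue null set, even if such points are not isolated [20].

The first applies because $L_w$ is built from algebraic functions and logarithms. Together with (i), the two facts prove (ii). ∎

## V. Conclusions

For real Gaussian data, reweighting lowers the ratio at which a dimension-free basin appears, from $2$ to about $1.181$ for the recommended RAF weights. Above the critical ratio, the basin opens cubically for every admissible rule, and exponentially many spurious minima lie at a comparable distance outside it. For complex data, RAF has no nearby spurious minima at any fixed ratio above $2$.

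These results are local and concern a signal chosen independently of $A$. They do not show that the initializer of [2] reaches the basin at $m=2n-1$. It also remains open whether $R/(m/n-\delta_w)^3$ has a limit as $n\to\infty$ and then $m/n\downarrow\delta_w$.

## Appendix: Proof Details

We use two standard estimates. First, an $N\times N'$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt{N'}+\tau$. For $N\ge N'$, its least singular value is at least $\sqrt N-\sqrt{N'}-\tau$. Each bound fails with probability at most $2e^{-\tau^2/2}$ [18, Corollary 5.35].

Second, for a fixed subspace $X\subseteq\mathbb R^m$,
$$\mathbb P\Big(\sup_{u\in X,\,\|u\|=1}|u^\top(Q-pI)u|>\tau\Big)\le2\cdot9^{\dim X}e^{-cm\tau^2}. \tag{18}$$
For one vector, this is concentration on the sphere for a $2$-Lipschitz function with mean $p$. A $1/4$-net gives the general case [18, Lemmas 5.2 and 5.4].

### A. Proof of Lemma 1

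Take $K\ge K_0$, and also $K\ge K_0/(\bar w-1)$ if $\bar w>1$. We have $D(0)=0$, and for $s>0$,
$$D(s)=w(s),\qquad D(-s)=w(s)\frac{s-1}{s+1}.$$
Hence $-\kappa\le D\le\bar w$, which is (a) when $\chi(t)=1$. If $\chi(t)<1$, then $t>0$, and admissibility gives $1-\chi(t)\le w(t)\le1+(\bar w-1)\chi(t)$.

For (b), on $(0,1)$ we have $dg=w\,ds+(s-1)\,dw\le ds$. At $0$, the function $g$ jumps by $-2w(0)\le0$, and at $1$ it is continuous. On $(1,\infty)$ it is locally Lipschitz, with
$$g'=w+(s-1)w'\le1+C\min\{1,s-1\}.$$
Since $f$ is even and $\chi=1$ on $(-\infty,0]$, (b) follows.

The upper bound in (c) follows from (b) and $f(1)=f'(1)=0$. The lower bound is just $f\ge0$ when $\chi(t)=1$. Otherwise, integrate using $w\ge1-\chi(t)$ between $1$ and $t$. ∎

### B. Proof of Lemma 2

The Gaussian singular value bounds give (4). Given (4), the other claims are trivial for $\vartheta\ge1$. It therefore suffices to treat $\vartheta=2^j\theta\le2$, each with failure probability $Ce^{-\vartheta m}$.

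Since $\mathbb Ee^{-\psi_i^2/\vartheta^2}=(1+2/\vartheta^2)^{-1/2}\le\vartheta$,
$$\mathbb E\sum_{S\in\mathcal F(\vartheta)}9^{|S|}\le e^{\vartheta m}\,\mathbb E\prod_i\big(1+9e^{-\psi_i^2/\vartheta^2}\big)\le e^{10\vartheta m}.$$
Except with probability $e^{-\vartheta m}$, the sum is at most $e^{11\vartheta m}$. This bounds $|\mathcal F(\vartheta)|$ and shows that each member has $|S|\le6\vartheta m$.

Condition on $\psi$. Apply (18) to the spaces $X_S=\operatorname{span}\{\psi,\,e_i:i\in S\}$, and the Gaussian norm bound to the matrices $A'_S$. By a union bound, except with probability $Ce^{-\vartheta m}$, all $S\in\mathcal F(\vartheta)$ satisfy
$$|u^\top(Q-pI)u'|\le C\sqrt\vartheta\,\|u\|\|u'\|\quad(u,u'\in X_S),\qquad \|A_S'\|\le\sqrt{n-1}+C\sqrt{\vartheta m}. \tag{19}$$
This proves the bound on $(Q-pI)_{SS}$. Since $\|A_S\|\le\|\psi_S\|+\|A'_S\|$, it also gives $\|A_S\|^2\le(p+C\sqrt\vartheta)m$.

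The projector onto the range of $A$ is
$$P=Q+\xi\xi^\top,\qquad \xi=\frac{(I-Q)\psi}{\|(I-Q)\psi\|}.$$
By (4), $\|\psi\|=\|Ax\|$ is of order $\sqrt m$. By (19) with $S=\emptyset$ and $\vartheta=\theta$, so is $\|(I-Q)\psi\|$. Using (19) again,
$$\|((I-Q)\psi)_S\|\le\|\psi_S\|+\|((Q-pI)\psi)_S\|\le C\sqrt{\vartheta m}.$$
Thus $\|\xi_S\|^2\le C\vartheta$ and $\|P_{SS}\|\le p+C\sqrt\vartheta$. Finally, $\|A_Sh\|^2\le\|P_{SS}\|\|Ah\|^2$. ∎

### C. Proof of Lemma 3

For $0<\tau\le1$, let $S_\tau=\{i:\chi_i\ge\tau\}$. Then $\chi_i=\int_0^1\mathbb 1\{i\in S_\tau\}\,d\tau$. Also $\|\psi_{S_\tau}\|\le\|u\|/\tau$, so $S_\tau\in\mathcal F(\vartheta\tau^{-2/3})$.

Integrating the last bound of Lemma 2 gives (5), because $\int_0^1\tau^{-1/3}d\tau<\infty$. Every $S_\tau$ contains the support of $r$. So the left side of (6) is at most
$$\int_0^1\|(Q-pI)_{S_\tau S_\tau}\|^2\,d\tau\;\|r\|^2\le C\vartheta\int_0^1\tau^{-2/3}d\tau\;\|r\|^2.$$
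This proves (6). ∎

### D. Proof of Lemma 4

Each index belongs to $\mathcal B$ with probability $(\sqrt{2/\pi}+O(\theta^2))\theta$. By Chernoff's bound, it is likely that $|\mathcal B|\le\theta m$ and $N:=|U|\ge\pi_0\theta m/4$. Condition on $\psi$ and $U$, which leaves $Q$ uniformly distributed.

Choose disjoint $U_1,U_2\subseteq U$ of sizes $\lceil N/2\rceil$ and $j=\lfloor\gamma N\rfloor$, where $\gamma\le1/4$ is a constant fixed below. Put $u=\psi_{U_1}/\|\psi_{U_1}\|$ and $p_1=u^\top Qu$. By invariance under rotations fixing $u$, we may write
$$Qu=p_1u+\sqrt{p_1(1-p_1)}\,\frac{\zeta}{\|\zeta\|},$$
where $\zeta$ is standard Gaussian on $u^\perp$. Its coordinates in $U_2$ are independent $\mathcal N(0,1)$ variables.

By Gaussian concentration and (18), the following hold except with probability $Ce^{-c\gamma^3N}$:
$$\sum_{i\in U_2}\max\{\zeta_i,0\}\ge\frac j4,\qquad \|\zeta\|\le2\sqrt m,$$
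$$|p_1-p|\le\gamma^{3/2}\sqrt{N/m},\qquad \|(Q-pI)_{U_2U_2}\|\le C\sqrt{j/m}.$$

Let $T_2=\{i\in U_2:\zeta_i>0\}$ and $T=U_1\cup T_2$. Since $\theta\le\psi_i\le2\theta$ on $U$,
$$\begin{aligned}\psi_T^\top(Q-pI)\psi_T&=(p_1-p)\|\psi_{U_1}\|^2+2\|\psi_{U_1}\|\sqrt{p_1(1-p_1)}\,\frac{\psi_{T_2}^\top\zeta}{\|\zeta\|}+\psi_{T_2}^\top(Q-pI)\psi_{T_2}\\&\ge(c\gamma-C\gamma^{3/2})\,\theta^2N\sqrt{N/m}.\end{aligned}$$
Here $c,C$ do not depend on $\gamma$. Fix $\gamma$ so that the coefficient is positive. As $\|\psi_T\|^2\le4\theta^2N$, (8) follows for a suitable $c_1$.

Thus (8) is likely under the joint law of $A$ and $U$. Markov's inequality, applied to the conditional failure probability given $A$, completes the proof. ∎

### E. Proof of Lemma 5

In real coordinates, the map $h\mapsto\operatorname{Re}(Ah)$ on $\mathcal H$ has matrix $Y=[\psi\;\;B]$. Here $B$ is $m\times(2n-2)$, has independent $\mathcal N(0,1/2)$ entries, and is independent of $\psi$. The bound $\|A\|\le C\sqrt m$ is standard.

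Put $\theta'=\theta\log(e/\theta)$. There are at most $e^{\theta'm}$ sets with $|S|\le\theta m$. Since $\mathbb Ee^{\psi_i^2/2}=2$, a union bound gives $\|\psi_S\|^2\le C\theta'm$ for all of them, with probability tending to one.

Let $\theta$ be small and fix $S$. Except with probability $Ce^{-cm}$, three bounds hold:

- the least singular value of $B_{S^c}$ is at least $c\sqrt m$;
- the distance from $\psi_{S^c}$ to the range of $B_{S^c}$ is at least $c\sqrt m$, by the analogue of (18);
- $\|\psi\|\le2\sqrt m$.

For $h=(h_1,h')$, the norm $\|Y_{S^c}h\|$ is then at least $c\sqrt m|h_1|$, and also at least $c\sqrt m\|h'\|-2\sqrt m|h_1|$. This gives (16). A union bound covers all $S$ when $\theta$ is small.

Let $\Sigma_S=(Y_{S^c}^\top Y_{S^c})^{-1}$, so that $\|\Sigma_S\|\le C/m$. Let $\Sigma'_S$ be this matrix with its first row and column removed. It differs from $(B^\top B)^{-1}$ by a matrix of rank at most $|S|+1$ and norm at most $C/m$. By the Marchenko–Pastur law and the least singular value bound,
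$$\tfrac12\operatorname{tr}(B^\top B)^{-1}\to\frac2{\delta-2}=\frac1k$$
in probability. Hence $\frac12\operatorname{tr}\Sigma'_S=1/k+O(\theta)+o(1)$, uniformly in $S$.

Regard $A_S$ as a real-linear map $\mathcal H\to\mathbb C^S$, with real adjoint $A_S^\top$, and put $\Gamma_S=A_S\Sigma_SA_S^\top$. For a fixed unit vector $b\in\mathbb C^S$, we have $A_S^\top b=(y_0,\zeta)$. Here $|y_0|\le\|\psi_S\|$, and $\zeta\sim\mathcal N(0,I/2)$ is independent of $(\psi,Y_{S^c})$.

Condition on $(\psi,Y_{S^c})$ with $\|\Sigma_S\|\le C/m$. The Hanson–Wright inequality [21] gives
$$\mathbb P\big(|\zeta^\top\Sigma'_S\zeta-\tfrac12\operatorname{tr}\Sigma'_S|>\tau\big)\le2e^{-cm\tau^2}\qquad(0<\tau\le1).$$
The coordinate $y_0$ changes $\|\Sigma_S^{1/2}A_S^\top b\|$ by at most $C\sqrt{\theta'}$.

Take $\tau=C\sqrt{\theta'}$. Take a union bound over $S$ and over a $1/4$-net of at most $9^{2|S|}$ vectors $b$. With probability tending to one,
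$$\|\Gamma_S-k^{-1}I\|\le C\sqrt{\theta'}+o(1)\qquad\text{for all }|S|\le\theta m.$$
The minimum in (17) equals $\langle b,\Gamma_S^{-1}b\rangle$. Choosing $\theta$ small in terms of $\gamma$ proves (17). ∎
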